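# The Limits of Advance Planning Against a Lottery Syndicate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an equiprobable lottery with no take and no carryover, a syndicate that buys every ticket earns an expected 26.4% when an independent crowd bets the same amount. We ask how much of this edge survives without independence. Our crowd has $m$ groups. They may agree on any randomized plan, but they cannot communicate and do not know how the total sales will be divided among them. Suppose $m$ is large, there are many more tickets than groups, and the crowd's bet is of the order of the number of tickets. Then, against the worst division of sales, the best plan lowers the syndicate's return by only $(\kappa+o(1))/\sqrt m$. We find $\kappa$ and attain it with a Latin square. If $B$ calls to a coordinator are allowed, the reduction has exact order $\sqrt{B/m}$. We also bound the return from below, for every plan, when the group sizes are independent random variables.

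## 1 Introduction

Moffitt and Ziemba (2018) showed that buying one of each ticket (the "trump ticket") is profitable in a fair equiprobable lottery against a crowd that picks independently. The crowd loses because it duplicates some tickets and neglects others. An obvious defense is for the bettors, or the terminals that issue their quick picks, to settle beforehand who buys what. This works if everyone knows how many tickets each will buy. We show how little it can guarantee when they do not.

For example, take a lottery with 1,200 tickets in which the crowd spends \$1,200. Against quick picks the syndicate earns 26.4%. Now let the crowd form $m$ groups and adopt the plan that does best against the worst division of its spending. Two groups can remove the edge. Three groups can hold it to exactly 11.1%, and no lower. With 100 groups, the best plan leaves the syndicate between 23.2% and 23.8%.

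Our results fall into three parts. First, we find the best guarantee in a large lottery, together with a plan that attains it and a distribution of sales that no plan can handle better (Theorem 1). If the crowd spends as much as the syndicate, $m\to\infty$, and the number of tickets per group tends to infinity, the guarantee is
$$1-\frac2e-\frac{0.3028\ldots+o(1)}{\sqrt m}.$$

Second, we let an expected $B$ of the groups call a coordinator. In the same regime the guaranteed reduction is of order $\sqrt{B/m}$ (Theorem 2). Removing a fixed fraction of the edge therefore takes calls from a fixed fraction of the groups.

Third, we replace worst-case sales by independent random sales and bound the return under every plan (Theorem 3). Many groups with identically distributed geometric sizes, whose expected total equals the syndicate's bet, concede at least about 14.7% in the limit.

## 2 Background and Related Work

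Moffitt and Ziemba (2018) show approximately that small groups of equal size barely affect the syndicate, provided the groups choose independently of one another. They mention a machine that avoids duplicates as a remedy, and they leave open how unequal group sizes matter. Moffitt and Ziemba (2017) apply the strategy to the Canadian 6/49 Lotto.

The closest work is Kim and Skiena (2021), who seek quick-pick schemes for stores that cannot communicate. They pair the stores and let each pair sell a private range of tickets from opposite ends. When customers fall at random among the stores, they find that this nearly matches a central server. They give no lower bound for general schemes without communication, and they name uneven sales and limited communication as future work. We address both, and Corollary 1.1 treats their objective, the number of distinct tickets sold.

Related problems arise in distributed computing. Malewicz, Russell and Shvartsman (2006) use combinatorial designs to limit the work duplicated by processors that follow fixed schedules in isolation. Dillinger et al. (2023) study identifier generators under worst-case demand. Their generators are independent copies of one algorithm, and they determine, up to constant factors, the optimal probability of any collision against demands fixed in advance. Our groups have names and shared randomness, and collisions occur in bulk.

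Seen from one ticket, our plan is the stratified design of McKay, Beckman and Conover (1979). We analyze it with the monotone column permanent theorem of Brändén et al. (2011). The lower bound starts from a familiar principle: a small sample from a large population is nearly independent (Diaconis and Freedman, 1980).

## 3 Lotteries and Plans

There are $t$ tickets costing \$1 each. The winning ticket $D$ is uniform, and its holders share the whole pool equally. Except in Corollary 1.1(ii), there is no take and no carryover. Our notation is:

- $m$, the number of groups. Group $j$ buys $c_j\ge0$ tickets, and $(c_1,\dots,c_m)$ is the *sales vector*.
- $c=\sum c_j$, $\lambda=c/t$ and $u_j=c_j/t$.
- $\omega$, a random variable known to all groups and independent of $D$.
- $K$, the number of winning tickets held by the crowd, so that $E[K]=\lambda$.
- $\Psi(w)=E[(1-w)^K]$ for $0\le w\le1$, with $0^0=1$.

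A *plan* says which tickets group $j$ buys, as a function of $j$, $c_j$ and $\omega$. It may depend on $t$, $c$ and $m$, and it may repeat tickets. Quick picks are one such plan. The sales vector may depend on the plan, but not on $\omega$ or $D$.

The trump ticket has expected return
$$R=(1+\lambda)E\Big[\frac1{1+K}\Big]-1=(1+\lambda)\int_0^1\Psi(w)\,dw-1. \tag{1}$$
The crowd's best guarantee is
$$V(t,c,m)=\inf_{\text{plans}}\ \max_{c_1+\dots+c_m=c}R .$$
Quick picks give $R=\rho(\lambda)+O(1/t)$, where
$$\rho(\lambda)=(1+\lambda)\frac{1-e^{-\lambda}}{\lambda}-1 .$$

In the *large-lottery regime*, $m\to\infty$, $t/m\to\infty$, and $\lambda$ stays in a fixed compact subinterval of $(0,\infty)$. Implied constants may depend on that interval.

Nothing is lost by considering only the trump ticket.

**Lemma 1 (The Trump Ticket Is a Best Reply).** *Always $R\ge0$. If the crowd secretly relabels the tickets uniformly at random, no purchase of whole tickets has expected return above $R$.*

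*Proof:* For $n\ge1$,
$$(n+\lambda)E\Big[\frac1{n+K}\Big]=1+\frac1{n+\lambda}E\Big[\frac{(K-\lambda)^2}{n+K}\Big].$$
This is at least 1 and nonincreasing in $n$, and it equals $1+R$ at $n=1$. After relabeling, the crowd's holding of each ticket has the law of $K$. So a syndicate buying $s_i$ copies of ticket $i$, and $s$ tickets in all, expects to win at most
$$(1+R)\,\frac{s+c}{t}\sum_i\frac{s_i}{s_i+\lambda}\le(1+R)s,$$
by concavity. ∎

## 4 A Simple 1,200 Number Lottery

Let $t=c=1200$. We use Propositions 1 and 2, which are proved in Section 5.

(i) *Two groups.* One counts up from the first ticket and the other counts down from the last, as in Kim and Skiena (2021). Then $K=1$, so $V=0$.

(ii) *Three groups.* Let two groups chosen at random buy 600 tickets each. By Proposition 2, under every plan $\Psi(w)$ averages at least
$$\tfrac12\big(1-\tfrac23w\big)+\tfrac12\big(1-\tfrac43w+\tfrac13w^2\big)=1-w+\tfrac16w^2 .$$
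For the Latin plan, (2) and (4) with $\xi=2$ give $\sigma\ge2/3$ for every sales vector. Hence
$$\Psi(w)=\prod(1-wp_i)\le1-w+\tfrac12(1-\sigma)w^2\le1-w+\tfrac16w^2 .$$
By (1), $V=1/9$.

(iii) *One hundred groups.* Let ten groups chosen at random buy 120 tickets each. Proposition 2 gives
$$V\ge2\cdot\frac{101}{121}\left(1-\binom{90}{11}\Big/\binom{101}{11}\right)-1>0.232 .$$
Proposition 1 gives $\sigma\ge0.17$, so $V\le2\int_0^1e^{-w-0.085w^2}dw-1<0.238$.

### 4.1 Intuition Behind the Square Root

Suppose first that each group buys a uniformly random set of $c_j\le t$ different tickets, independently of the others. Then $\Psi(w)=\prod(1-wu_j)$, so
$$e^{-\lambda w}\Big(1-w^2\sum u_j^2\Big)\le\Psi(w)\le\exp\Big(-\lambda w-\tfrac12w^2\sum u_j^2\Big).$$
When $\sum u_j^2\le1$, the syndicate therefore falls short of $\rho(\lambda)$ by an amount of order $\sum u_j^2$. This answers the question about unequal groups: what counts is the size-weighted mean size $\sum c_j^2/c$. Equal independent groups cost the syndicate only order $1/m$.

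Planning does better, for the following heuristic reason. Let $k$ random groups share the sales equally. By avoiding their own duplicates they lower the variance of $K$ by about $\lambda^2/k$. By avoiding one another they can lower it by about $\lambda k/m$ more, which is small because none knows which others are active. The sum is least at $k\approx\sqrt{\lambda m}$, where it is $2\lambda^{3/2}/\sqrt m$. Unequal sizes turn out to be worse still for the crowd, and the right constant is
$$\theta=\frac{4\sqrt2}{3}=1.8856\ldots$$

## 5 Crowds that Plan but Do Not Communicate

### 5.1 The Latin Plan

Suppose $m$ divides $t$. Cut the tickets into $m$ equal blocks, numbered modulo $m$, and draw a uniformly random permutation $\pi$ assigning a block to each group. Group $j$ works through blocks $\pi(j),\pi(j)+1,\dots$, taking each in its own independent random order. If it exhausts all $t$ tickets, it starts over. The block sequences form a Latin square, and no group needs to know its size in advance.

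If $m$ does not divide $t$, form $m'$ blocks of $\lfloor t/m\rfloor$ tickets, with $m'$ as large as possible. Ignore the remaining tickets, and add $m'-m$ groups that buy nothing. The winning ticket is ignored with probability less than $1/m$, and $m'/m\to1$ as $t/m\to\infty$.

Define
$$A_{rj}=\min\{1,(mu_j-r)^+\},\qquad n_r=\sum_jA_{rj},\qquad 0\le r<m .$$

**Proposition 1 (The Latin Plan).** *Let $m\ge2$ divide $t$. Under the Latin plan, $K$ is distributed as a sum of independent Bernoulli variables. If their parameters are $p_i$ and $\sigma=\sum p_i^2$, then $\Psi(w)\le\exp(-\lambda w-\sigma w^2/2)$. If some $c_j\ge t$, then $\sigma\ge1$. Otherwise*
$$\sigma=\frac{\sum_r(n_r^2+2rn_r)-m\lambda^2}{m(m-1)} \tag{2}$$
*and*
$$\sigma\ge\frac{\theta\lambda^{3/2}\sqrt m-\lambda-\lambda^2}{m-1}. \tag{3}$$

*Proof:* Assume first that all $c_j<t$. Let $r_j$ be the number of blocks preceding the block of $D$ in group $j$'s sequence. Then $(r_j)$ is a uniformly random permutation of $0,\dots,m-1$. Given it, the groups hold $D$ independently, with probabilities $A_{r_jj}$. With $J$ the all-ones matrix,
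$$E[z^K]=\operatorname{per}\big(J+(z-1)A\big)/m!\,.$$

Brändén et al. (2011) prove that if a real square matrix $A$ is weakly decreasing down each column, then $\operatorname{per}(yJ+A)$ has only real roots in $y$. Taking $y=1/(z-1)$ shows that $E[z^K]$ has only real roots. Its coefficients are nonnegative, so it factors as $\prod(1-p_i+p_iz)$ with $p_i\in(0,1]$. The bound on $\Psi$ follows from $1-x\le e^{-x-x^2/2}$ and $\sum p_i=\lambda$.

Next, $\sigma=\lambda^2-E[K(K-1)]$, and
$$m(m-1)E[K(K-1)]=\sum_{r\ne r',\,j\ne j'}A_{rj}A_{r'j'}=(m\lambda)^2-\sum_rn_r^2-2\sum_rrn_r .$$
The last term uses the fact that $A_{rj}>0$ forces $A_{r'j}=1$ for all $r'<r$. This proves (2).

For real $\xi$ and $n\ge0$ we have $n^2+2rn\ge2\xi n-((\xi-r)^+)^2$. Since $\sum n_r=m\lambda$,
$$\sum_r(n_r^2+2rn_r)\ge2\xi m\lambda-\sum_{r\ge0}\big((\xi-r)^+\big)^2. \tag{4}$$
By convexity, the last sum is at most $(\xi+\frac12)^3/3$ for $\xi\ge-\frac12$. With $\xi=\sqrt{2m\lambda}-\frac12$, the right side of (4) is at least $\theta(m\lambda)^{3/2}-m\lambda$. This proves (3).

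Finally, each complete pass through the tickets adds 1 to $K$, which is a Bernoulli variable with parameter 1. ∎

### 5.2 Active Groups of Equal Size

Fix $w$ and $k\le m$, and let $S$ be a uniformly random $k$-subset of the groups. For integers $0\le N\le m$ put $F(N)=E[(1-w)^{|S\cap\{1,\dots,N\}|}]$, and interpolate linearly between integers.

**Proposition 2 (A Hypergeometric Bound).** *Let the groups in $S$ buy $l\le t$ tickets each, and let the others buy none. Under every plan, the average of $\Psi(w)$ over $S$ is at least $F(ml/t)$.*

*Proof:* Given $(\omega,D)$, let $a_j$ be the number of copies of $D$ that group $j$ would buy at size $l$. Then $E\sum a_j=ml/t$. Put $f(a)=E_S[(1-w)^{\sum_{j\in S}a_j}]$.

If $a_i\ge a_j+2$, moving a unit from $i$ to $j$ does not increase $f$, because $(1-w)^a$ is convex in $a$. So among vectors with sum $N$, the function $f$ is least when the entries differ by at most one. This minimum is $F(N)$ for $N\le m$, and we use it to define $F(N)$ for $N>m$.

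Write the minimizing vector in increasing order. Then
$$F(N)-F(N+1)=wE_S\big[\mathbf 1\{1\in S\}(1-w)^{\sum_{j\in S}a_j}\big].$$
Each ordered entry is nondecreasing in $N$, so this difference is nonincreasing. Hence $F$ is convex, and Jensen's inequality completes the proof. ∎

### 5.3 The Sharp Constant

We need one estimate, proved in Appendix A.

**Lemma 2 (Sampling Without Replacement).** *Let $H$ be an $N\times m$ matrix with entries in $[0,1]$, and put*
$$s_i=\frac1m\sum_jH_{ij},\quad\gamma_j=\frac1m\sum_iH_{ij},\quad\Gamma=\sum_is_i,\quad Q=\sum_is_i^2+\sum_j\gamma_j^2 .$$
*Suppose $N\le C\sqrt m$ and all $s_i\le C/\sqrt m$. If $J_1,\dots,J_N$ are distinct uniformly random columns, then*
$$E\prod_i(1-H_{iJ_i})=e^{-\Gamma}(1-Q/2)+O(1/m),\qquad Q=O(m^{-1/2}),$$
*with constants depending only on $C$.*

**Theorem 1 (Optimal Planning).** *In the large-lottery regime,*
$$V(t,c,m)=\rho(\lambda)-\frac{\kappa(\lambda)+o(1)}{\sqrt m},\qquad\kappa(\lambda)=\frac{2\sqrt2}{3}(1+\lambda)\lambda^{3/2}\int_0^1w^2e^{-\lambda w}\,dw .$$
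*More precisely, let $\Psi^*(w)=e^{-\lambda w}\big(1-\theta\lambda^{3/2}w^2/(2\sqrt m)\big)$. The following hold uniformly in $w\in[0,1]$.*

*(i) The Latin plan has $\Psi(w)\le\Psi^*(w)+o(m^{-1/2})$ for every sales vector with total $c$.*

*(ii) There is a random sales vector with total exactly $c$, whose law depends only on $t,c,m$, for which every plan has average $\Psi(w)\ge\Psi^*(w)-o(m^{-1/2})$.*

*Proof:* The formula for $V$ follows from (1), (i) and (ii). Part (i) is Proposition 1 applied to the $m'$ blocks. Ignoring the remaining tickets changes $\lambda$ by $O(1/m)$ and adds at most $1/m$ to $\Psi$.

For part (ii), the hard sales vector is a staircase of sizes. A plan might exploit a known staircase by treating a group's size as its name. We prevent this by occasionally making all active groups the same size.

*Step 1: The sales vectors.* Fix an integer $L\ge1$. Until the last step, implied constants may depend on $L$. Choose a multiple $n$ of $L!$ with $n=\sqrt{2\lambda m}/L+O(1)$, and set
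$$M=nL(L+1)/2,\qquad b=\lfloor c/M\rfloor,\qquad\mu=bM/t,\qquad x_\ell=\ell b/t=\ell\mu/M .$$
The *staircase* has $n$ groups of size $\ell b$ for each $\ell=1,\dots,L$. The *$\ell$-th flat vector* has $M/\ell$ groups of size $\ell b$. In each case the sizes go to distinct groups chosen uniformly at random, and the total is $bM$.

One further group buys the remaining $c-bM<M$ tickets. It holds $D$ with probability less than $M/t=o(m^{-1/2})$, so we may ignore it. Note that $\mu\le\lambda$ and $\lambda-\mu=o(m^{-1/2})$.

*Step 2: Conditioning.* Fix a plan and $w$. Given $(\omega,D)$, let $a_{j\ell}$ be the number of copies of $D$ that group $j$ would buy at size $\ell b$. Then $E[a_{j\ell}]=x_\ell$. Put
$$h(a)=1-(1-w)^a,\qquad d(a)=wa-h(a)\ge0 .$$
For $a\ge1$ we have $h(a)\ge w$ and $h(a+1)-h(a)\le w$, so
$$h(a+1)^2-h(a)^2\le3wh(a)=3\big(d(a+1)-d(a)\big).$$
By induction, $h(a)^2\le w^2+3d(a)$ for $a\ge1$. Hence, for all integers $a,a'\ge0$,
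$$h(a)h(a')\le w^2\min(a,a')+\tfrac32\big(d(a)+d(a')\big). \tag{5}$$

Define
$$y_\ell=\frac{M}{\ell m}\sum_jh(a_{j\ell}),\qquad\Delta_\ell=\min\{1,|y_\ell-w\mu|\},\qquad\Delta=\sum_\ell\Delta_\ell ,$$
so that $E[y_\ell]\le w\mu$. Let $\tau(y)=e^{-w\mu}(1+w\mu-y)$ be the tangent to $e^{-y}$ at $w\mu$.

Let $\Phi$ be the conditional expectation of $(1-w)^K$ given $(\omega,D)$. It is the expectation in Lemma 2, for the matrix with one row $(h(a_{j\ell}))_j$ for each active group of size $\ell b$. That row has average $\ell y_\ell/M$.

*Step 3: Flat vectors.* For the $\ell$-th flat vector, $\Gamma=y_\ell$. Put $\alpha=e^{-2-\mu}/2$. If $y_\ell\le2+\mu$, Lemma 2 and Taylor's theorem give
$$\Phi\ge\tau(y_\ell)+\alpha\Delta_\ell^2-O(m^{-1/2}).$$
If $y_\ell>2+\mu$, this inequality still holds, because $\Phi\ge0$ and $\tau(y_\ell)\le-\alpha$. Taking expectations,
$$E[\Phi]\ge e^{-w\mu}+\alpha E[\Delta_\ell^2]-O(m^{-1/2}). \tag{6}$$

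*Step 4: The staircase.* Here $\Gamma=\sum_\ell(n\ell/M)y_\ell$ is a weighted average of the $y_\ell$, and
$$\delta:=w\mu-E[\Gamma]=\frac nm\sum_{j,\ell}E[d(a_{j\ell})]\ge0 .$$
Suppose $\Gamma\le1+\mu$. Then every $y_\ell$ is bounded, so Lemma 2 applies and $|y_\ell-w\mu|=O(\Delta_\ell)$. Consequently $e^{-\Gamma}=e^{-w\mu}+O(\Delta)$ and
$$\sum s_i^2=w^2n\sum x_\ell^2+O(\Delta/\sqrt m).$$
Using $e^{-\Gamma}\ge\tau(\Gamma)$, we obtain
$$\Phi\ge\tau(\Gamma)-\frac{e^{-w\mu}}2\Big(w^2n\sum_\ell x_\ell^2+\sum_j\gamma_j^2\Big)-O\Big(\frac{\Delta}{\sqrt m}+\frac1m\Big). \tag{7}$$
If $\Gamma>1+\mu$, then (7) still holds, because its right side is negative.

Now $\gamma_j=(n/m)\sum_\ell h(a_{j\ell})$, so (5) gives
$$E\sum_j\gamma_j^2\le w^2\frac{n^2}m\sum_{\ell,\ell'}\min(x_\ell,x_{\ell'})+\frac{3Ln}{m}\,\delta .$$
Also $E[\tau(\Gamma)]=e^{-w\mu}(1+\delta)$. Once $3Ln/m\le2$, the terms in $\delta$ have a nonnegative sum. Therefore
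$$E[\Phi]\ge e^{-w\mu}\big(1-w^2Q_L/2\big)-O\Big(\frac{E[\Delta]}{\sqrt m}+\frac1m\Big), \tag{8}$$
where
$$Q_L=n\sum_\ell x_\ell^2+\frac{n^2}m\sum_{\ell,\ell'}\min(x_\ell,x_{\ell'}).$$
Both $\sum\ell^2$ and $\sum\min(\ell,\ell')$ equal $L(L+1)(2L+1)/6$. Hence
$$Q_L=\frac{2L+1}3\Big(\frac{\mu^2}M+\frac{n\mu}m\Big)=\Big(1+\frac1{4L(L+1)}+o(1)\Big)\frac{\theta\lambda^{3/2}}{\sqrt m}. \tag{9}$$

*Step 5: Mixing.* Use each flat vector with probability $\eta=m^{-1/4}$, and the staircase otherwise. For any constant $C$,
$$\alpha\eta\Delta_\ell^2-\frac{C\Delta_\ell}{\sqrt m}\ge-\frac{C^2}{4\alpha\eta m}.$$
So (6) and (8) show that the average of $\Psi(w)$ is at least
$$e^{-w\mu}(1-w^2Q_L/2)-O(m^{-3/4}).$$
The estimates are uniform over plans and over $w$. By (9), letting $L\to\infty$ slowly enough proves (ii). ∎

**Corollary 1.1 (Coverage, Take and Carryover).** *In the large-lottery regime:*

*(i) The largest expected fraction of distinct tickets that a plan can guarantee to buy is*
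$$1-e^{-\lambda}+\Big(\frac{2\sqrt2}{3}+o(1)\Big)\frac{\lambda^{3/2}e^{-\lambda}}{\sqrt m}.$$

*(ii) If a take and a carryover make the jackpot $v$, the best guarantee on the trump ticket's expected winnings is $v(1+V)/(1+\lambda)$, with $V$ as in Theorem 1.*

*Proof:* The fraction in (i) is $1-\Psi(1)$. The winnings in (ii) are $vE[1/(1+K)]$. ∎

## 6 More General Crowds

### 6.1 The Groups May Call a Coordinator

Now let each group decide, from its own size and $\omega$, whether to call a coordinator. The callers' purchases may depend on $\omega$ and on the names and sizes of all callers. Let $V_B$ be the best guarantee among schemes in which, for every sales vector with total $c$, the expected number of callers is at most $B$.

**Theorem 2 (The Value of Communication).** *In the large-lottery regime there are constants $A_1,A_2>0$ such that, for $m$ and $t/m$ large enough and all $1\le B\le m$,*
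$$A_1\sqrt{B/m}\le\rho(\lambda)-V_B\le A_2\sqrt{B/m}.$$
*The second inequality holds even if the coordinator sees the whole sales vector and chooses the callers.*

The proof is in Appendix B. Its scheme sets aside a small range of tickets for the callers and uses the Latin plan elsewhere.

### 6.2 The Sizes Are Independent

The sales vectors of Theorem 1 leave most groups idle. The next result shows that ordinary uncertainty about sales also protects the syndicate.

**Theorem 3 (Independent Sales).** *Let the group sizes $C_1,\dots,C_m$ be independent, with finite means, and independent of $(\omega,D)$. Put $C=\sum C_j$ and $\lambda=E[C]/t$.*

*(i) For every plan and $0\le w<1$,*
$$\log\Psi(w)\ge\frac1t\sum_j\sum_{l\ge1}\log\big(1-wP[C_j\ge l]\big).$$

*(ii) Equality is attainable if each group has size $l_0\le t$ with probability $q$ and size $0$ otherwise, and $t$ divides $ml_0$.*

*(iii) If the sizes are geometric on $\{0,1,\dots\}$, with any means, then under every plan the trump ticket's expected return is at least*
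$$(1+\lambda)\int_0^1e^{-\lambda\operatorname{Li}_2(w)}dw-1-\frac{\sqrt{\operatorname{Var}C}}{2t},\qquad\operatorname{Li}_2(w)=\sum_{n\ge1}\frac{w^n}{n^2}.$$

*Proof:* Part (i). Fix $\omega$ and $j$. Let $N_i$ be the number of copies of ticket $i$ bought by group $j$, and let $q_{ir}=P[N_i\ge r\mid\omega]$. We have
$$(1-w)^{N_i}=\prod_{r\ge1}\big(1-w\mathbf 1\{N_i\ge r\}\big).$$
The factors are nonnegative nonincreasing functions of $N_i$. By Chebyshev's association inequality, $E[(1-w)^{N_i}\mid\omega]\ge\prod_r(1-wq_{ir})$.

Exactly $C_j$ of the events $\{N_i\ge r\}$ occur. So any $l$ of the numbers $q_{ir}$ sum to at most
$$E\min(C_j,l)=\sum_{l'\le l}P[C_j\ge l'].$$
The Tomić–Weyl inequality says that such domination of the partial sums of decreasing rearrangements implies domination of the sums of any increasing convex function (Marshall, Olkin and Arnold, 2011). Applied to $-\log(1-wq)$, it gives
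$$\sum_{i,r}\log(1-wq_{ir})\ge\sum_l\log\big(1-wP[C_j\ge l]\big).$$
Given $(\omega,D)$, the groups are independent. Sum over $j$ and apply Jensen's inequality to the average over $(\omega,D)$.

Part (ii). Lay the groups' $l_0$ tickets end to end around the circle of $t$ tickets. Each ticket is assigned to $ml_0/t$ groups, so $\Psi(w)=(1-wq)^{ml_0/t}$.

Part (iii). Let $P[C_j\ge l]=q^l$. Since $q^{-n}-1\ge n(q^{-1}-1)$,
$$-\sum_l\log(1-wq^l)=\sum_n\frac{w^n}n\,\frac{q^n}{1-q^n}\le\operatorname{Li}_2(w)\,E[C_j].$$
Thus $\Psi(w)\ge e^{-\lambda\operatorname{Li}_2(w)}$. The expected return is $E[(1+C/t)/(1+K)]-1$. The covariance of $C$ with $1/(1+K)$ is at least $-\frac12\sqrt{\operatorname{Var}C}$, which finishes the proof. ∎

For equal means and $\lambda=1$, the last term in (iii) is $\frac12\sqrt{1/m+1/t}$. The other terms evaluate numerically to about 14.7%.

## 7 Conclusion

In a large equiprobable lottery, the trump ticket's edge does not require an independent crowd. Against worst-case sales, $m$ groups with unlimited advance planning can remove only $(\kappa(\lambda)+o(1))/\sqrt m$ of it, and the Latin plan removes that much. Uncertainty about sales is essential, since groups with known sizes can coordinate perfectly.

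We have not determined $V$ exactly for general fixed $m$, or the best constants in Theorem 2. We do not claim that Theorem 3(iii) is sharp, and we have not treated non-equiprobable lotteries.

## Appendix A: Proof of Lemma 2

We may assume $N\le m/2$, since bounded $m$ is absorbed in the constants. Give cell $(i,j)$ the weight $H_{ij}/m$, and give a tuple of cells the product of their weights. The total weight is $\Gamma\le C^2$. Each row and each column has weight at most $C/\sqrt m$, so $Q\le2C^3/\sqrt m$.

Say that two cells *clash* if they share a row or a column. Let $W_k$ be the total weight of ordered $k$-tuples with no clash, so that $W_k\le\Gamma^k$ and $W_k=0$ for $k>N$. Expanding the product,
$$E\prod_i(1-H_{iJ_i})=\sum_{k=0}^N\frac{(-1)^k}{k!}\,\frac{m^k}{m(m-1)\cdots(m-k+1)}\,W_k .$$
The middle factor is $1+O(k^2/m)$ for $k\le N$. The sum is therefore $\sum_{k\ge0}(-1)^kW_k/k!+O(1/m)$.

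Clashing ordered pairs have total weight $Q'=Q-\sum(H_{ij}/m)^2=Q-O(1/m)$. The cells that clash with a given cell have weight at most $2C/\sqrt m$. So the $k$-tuples that clash at two specified distinct pairs of positions have weight at most $4C^2\Gamma^{k-2}/m$. For $k\ge2$, Bonferroni's inequalities give
$$0\le W_k-\Gamma^k+\binom k2\Gamma^{k-2}Q'\le\frac{4C^2k^4\,\Gamma^{k-2}}m .$$
Also $W_0=1$ and $W_1=\Gamma$. Multiplying by $(-1)^k/k!$ and summing gives $e^{-\Gamma}(1-Q'/2)+O(1/m)$. ∎

## Appendix B: Proof of Theorem 2

Write $\varepsilon=\sqrt{B/m}$ and $\varphi=\int_0^1e^{-\lambda w}dw$.

### B.1 No Scheme Gains More than Order $\varepsilon$

Since $V_B\ge0$, we may assume $B\le m/16$. Put $k=\lceil\sqrt{Bm}\rceil$. Let $k$ random groups buy $l=\lfloor c/k\rfloor$ tickets each, and let one further group buy the remainder.

The purchases made without a call define a plan, once we fill in arbitrary purchases wherever a group would call. The callers and the further group hold $D$ with probability at most $B\lambda/k+k/t=O(\varepsilon)$. By Proposition 2, the average of $\Psi(w)$ is at least $F(N)-O(\varepsilon)$, where $N=\lceil ml/t\rceil\le m\lambda/k+1$.

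Reveal one at a time whether groups $1,\dots,N$ belong to $S$. Each does so with conditional probability at most $p=k/(m-N)$. Hence
$$F(N)\ge(1-wp)^N\ge e^{-wNp}-Np^2 .$$
Here $Np\le\lambda+O(k/m+1/k)$ and $Np^2=O(k/m)$. So the average of $\Psi(w)$ is at least $e^{-\lambda w}-O(\varepsilon)$, and (1) applies. The argument does not depend on how the callers are chosen.

### B.2 A Scheme that Gains Order $\varepsilon$

There is a constant $g>0$ such that, for all $\sigma\ge0$,
$$\int_0^1e^{-\lambda w-\sigma w^2/2}dw\le\varphi-g\min(\sigma,1). \tag{10}$$
Fix a constant $\zeta\in(0,1)$ with $\zeta^2\le3g\lambda/40$ throughout the range of $\lambda$, and then a large constant $B_0$. It suffices to treat $B_0\le B\le m/B_0$. Smaller $B$ is covered by Theorem 1, and larger $B$ by the monotonicity of $V_B$. We take $B_0$ large enough that $\varepsilon\le\zeta\min(\lambda,1/\lambda)$.

Call group $j$ *large* if $u_j\ge u_0:=\zeta\lambda\varepsilon/B$. Large groups call independently, with probabilities $\min(1,Bu_j/\lambda)$, which sum to at most $B$. Small groups never call.

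Reserve $t_1=\lfloor\zeta\varepsilon t/4\rfloor$ tickets. The coordinator spreads the callers' purchases as evenly as possible over the reserve, up to a quota of $\lfloor\lambda t_1\rfloor\le Bu_0t/4$. All other purchases follow an independent Latin plan on the unreserved tickets.

Condition on the calls. The unreserved tickets receive on average between $\lambda$ and $4\lambda/3$ purchases each. Given that $D$ is unreserved, Proposition 1 and (10) show that
$$E\Big[\frac1{1+K}\Big]\le\varphi-g\min(\sigma,1)+\frac1m, \tag{11}$$
where $\sigma$ belongs to that Latin plan.

*Case 1: The large groups buy at least $c/2$ tickets.* Let $Z$ be the sum of $u_0\max(1,Bu_j/\lambda)$ over the callers. Each term is at most $u_j$, so the callers buy at least $Zt$ tickets. Also $E[Z]\ge Bu_0/2$ and $\operatorname{Var}Z\le Bu_0^2$. By Chebyshev's inequality, the quota is missed with probability at most $16/B$.

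When the quota is met and $D$ is reserved, $K$ is a constant plus a Bernoulli variable, with mean $\lambda_1=\lambda-O(1/t_1)$. Its Bernoulli parameters have sum of squares at least $\min(1,\lambda_1^2)$. By (10), the conditional mean of $1/(1+K)$ is then at most $\varphi-g_1$, for a constant $g_1>0$ that does not depend on $B_0$. Take $B_0\ge32/g_1$. Together with (11), this gives overall
$$E\Big[\frac1{1+K}\Big]\le\varphi-\frac{g_1t_1}{2t}+\frac1m .$$

*Case 2: The small groups buy more than $c/2$ tickets.* The Latin plan has $m'\in[m,2m]$ blocks, covering at least $t/2$ tickets. A small group therefore uses at most $\lceil4mu_0\rceil\le5\zeta\lambda/\varepsilon$ blocks. The small groups contribute at least $m'\lambda/2$ to $\sum n_r$, all of it in that many rows. By Cauchy–Schwarz,
$$\sum n_r^2\ge\frac{m'^2\lambda\varepsilon}{20\zeta}.$$
Proposition 1 now gives $\min(\sigma,1)\ge\lambda\varepsilon/(20\zeta)-O(1/m)$. The reserve has probability at most $\zeta\varepsilon/4\le1/4$. By (11) and the choice of $\zeta$,
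$$E\Big[\frac1{1+K}\Big]\le\varphi+\frac{\zeta\varepsilon}4-\frac{3g\lambda\varepsilon}{80\zeta}+O(1/m)\le\varphi-\frac{\zeta\varepsilon}4+O(1/m).$$

Since $1/m=o(\varepsilon)$, in both cases (1) gives $R\le\rho(\lambda)-A_1\varepsilon$. ∎
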